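# Near-Optimal Regret for Corrupted Bandits with Known Model Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Search with an imperfect model is judged by rewards that the model never reveals. Kohankhaki et al. (2024) isolate this difficulty in a corrupted $K$-armed bandit, where the agent samples only the model and knows the size $\delta_i$ of each arm's error. Their regret bound for UA-UCB restricts the errors, and is finite only when the model's best arm is also best in reality. We remove both conditions with a new policy, Uncertainty Adapted Random Commitment (UA-RC). Its real regret after $n$ rounds is at most $nV+O(\sqrt{Hn}\ln n)$. Here $V$ is the smallest rate that can be guaranteed even with full knowledge of the model, and $H$ is an explicit function of the errors, equal to $K$ when all nonzero errors agree. When the model certifies a unique best arm, the regret is logarithmic. For $K\ge3$ and errors at most $1/8$, we prove that the order $\sqrt n$ is necessary. If distinct nonzero errors also differ by a constant factor, our second term is optimal up to the logarithm.

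## 1 Introduction

Monte Carlo Tree Search (MCTS) chooses actions by solving bandit problems inside a simulation model. When the model is wrong, an action that looks best in simulation can be poor in the real environment. Kohankhaki et al. (2024) adapt MCTS to this situation. Their main theorem concerns the one-state case: it bounds the real regret of UA-UCB, a rule that explores less on arms with larger model error.

That theorem applies only if the model happens to identify the truly best arm. In general the agent cannot check this, and when it cannot, linear regret is unavoidable in the worst case. A complete guarantee therefore needs the best linear coefficient, together with the cost of learning to achieve it.

We give such a guarantee. The coefficient $V$ is a randomized minimax regret, a quantity familiar from treatment choice (Manski 2007; Stoye 2007). Learning to achieve it is difficult because the optimal mixture can depend on the means of arms that it never plays. Estimating these means and then playing the mixture costs order $n^{2/3}$. We show that this cost is necessary for any policy whose realized pull frequencies are nearly optimal.

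Expected regret, however, depends only on expected frequencies. UA-RC uses this fact by committing to a single arm at a random time, so that expensive, accurate estimates are made only in rare runs. This reduces the learning cost to $O(\sqrt{Hn}\ln n)$. We also prove lower bounds showing that unequal errors make learning harder: with only two error levels, the cost can rise from $\sqrt{Kn}$ to $K\sqrt n$.

## 2 Background

### 2.1 The Corrupted Bandit Problem Setting

There are $K\ge2$ arms and a known horizon $n\ge3$. Pulling arm $i$ returns an independent model reward in $[0,1]$ with unknown mean $\hat\mu_i$. The agent knows $\delta\in[0,1]^K$ and never observes real rewards. A vector $\mu$ of real means is *compatible* if $|\mu_i-\hat\mu_i|\le\delta_i$ for all $i$. With $N_{i,n}$ the number of pulls of arm $i$, the regret is
$$R_n=\sum_i\Delta_i\,\mathbb E N_{i,n},\qquad \Delta_i=\max_j\mu_j-\mu_i .$$

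Kohankhaki et al. take $|\mu_i-\hat\mu_i|=\delta_i$ and $\mu_i\in[0,1]$. Our upper bounds need neither restriction, and the hard instances of Section 4 satisfy both.

### 2.2 Uncertainty Adapted UCB

UA-UCB multiplies the UCB exploration constant $c$ by $1-\delta_i$. Let $i^*$ and $\hat i^*$ be the best arms in reality and in the model. Put $\beta_i=c^2(1-\delta_i)^2$ and, as in their proof, $\hat\Delta_i=\hat\mu_{\hat i^*}-\hat\mu_i$. Assuming $\delta_i\le1-1/\sqrt{2c^2}$, Theorem 1 of Kohankhaki et al. states
$$R_n\le\sum_i\Big[\frac{4\beta_i}{\hat\Delta_i^2}+C\Big]\big(\hat\Delta_i+\delta_i+\mu_{i^*}-\hat\mu_{\hat i^*}\big)\ln(n-1).\tag{1}$$
The summand for $\hat i^*$ has a zero denominator. It can be omitted only when that arm has no real regret.

### 2.3 The Unavoidable Regret Rate

For a vector $m$ of model means, write $l_i=m_i-\delta_i$, $u_i=m_i+\delta_i$ and $d_i=2\delta_i$. For a probability vector $w$, define
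$$\rho_m(w)=\max_j(u_j-d_jw_j)-\langle w,l\rangle,\qquad V(m)=\min_w\rho_m(w).$$
The function $\rho_m$ is convex with values in $[0,3]$. Both $\rho_m(w)$ and $V(m)$ are 2-Lipschitz in $m$ for the maximum norm.

**Lemma 1.** *For any policy, let $w_i=\mathbb EN_{i,n}/n$. The maximum of $R_n$ over compatible $\mu$ is $n\rho_{\hat\mu}(w)\ge nV(\hat\mu)$. It is attained with $|\mu_i-\hat\mu_i|=\delta_i$ for every $i$.*

*Proof.* The vector $w$ does not depend on $\mu$. For fixed $j$, the quantity $\mu_j-\langle w,\mu\rangle$ is maximized by $\mu_j=u_j$ and $\mu_i=l_i$ for $i\ne j$. Now maximize over $j$. ∎

The maximizing means lie in $[0,1]$ whenever the intervals $[l_i,u_i]$ do. Also, $V=0$ exactly when some arm $i$ has $l_i\ge u_j$ for all $j\ne i$.

## 3 Uncertainty Adapted Random Commitment (UA-RC)

The learning cost depends on how the errors are grouped. Call a nonempty set $B$ of arms a *cluster* if
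$$\delta_B:=\min_{k\in B}\delta_k>0\quad\text{and}\quad\sum_{k\in B}(1-\delta_B/\delta_k)\le2 .$$
For $\alpha\ge0$, define
$$H_\alpha=K+\max_{B\text{ a cluster}}\ |B|\sum_{j:\ \delta_j\ge(1+\alpha)\delta_B}\Big(\frac{\delta_j}{\delta_B}-1\Big),\qquad H=H_0 .$$
The maximum is zero if there is no cluster. UA-RC uses the parameters
$$T=\Big\lfloor\frac n{2H\ln n}\Big\rfloor,\qquad\gamma=\frac2n,\qquad\eta=\frac{4K}n .$$
If $T<2$, it plays arbitrarily. Otherwise $KT\le n/2$ and $K\le n/4$, and it proceeds as follows.

### 3.1 Commitment

The policy keeps an allocation $g$, initially zero, and an unallocated mass $p$, initially one. It records at most $T$ samples per arm, and $t_i$ counts those of arm $i$.

**Algorithm 1: Step$(i)$**

1. Add $\gamma p$ to $g_i$, then multiply $p$ by $1-\gamma$.
2. Let $n'$ be the number of rounds left. If $t_i<T$, pull $i$ and record the sample. Let $n''$ be the number of rounds now left.
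3. With probability $1-(1-\gamma)n'/n''$, *commit*: play $i$ in all remaining rounds and stop.

### 3.2 Selection

Let $\hat x_{i,s}$ be the average of the first $s$ samples of arm $i$. For $t_i<T$, let $I_i$ be the intersection of $[0,1]$ with the intervals $\hat x_{i,s}\pm2\sqrt{\ln n/s}$, $1\le s\le t_i$. For $t_i=T$, let $I_i=\{\hat x_{i,T}\}$. If some $I_i$ becomes empty, all further steps are on arm 1.

The length of $I_i$ is at most
$$r_i=6\sqrt{\ln n/(t_i+1)}\ \text{ if }t_i<T,\qquad r_i=0\ \text{ if }t_i=T.$$
Define
$$\bar l_i=\max I_i-\delta_i,\qquad \bar v_i=\max I_i+\delta_i-d_ig_i,\qquad\underline v_i=\min I_i+\delta_i-d_ig_i,$$
$$\Phi(v,p)=\min\Big\{\max_k(v_k-d_kx_k):x\ge0,\ \textstyle\sum_kx_k=p\Big\}.$$

The two terms of $\rho$ suggest two uses of the remaining mass. A *sweep* lowers the largest residuals $u_k-d_kg_k$. A *leader step* favors the arm with the largest $l_k$. The policy chooses between them while narrowing a bracket $[b,b+h]$ for the final largest residual.

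**Algorithm 2: UA-RC.** Set $b=-1$ and $h=3$. In each iteration, let
$$z=b+3h/4,\qquad a\in\arg\max_k\bar l_k,\qquad L=\{k:\bar v_k+r_k>z\},$$
breaking ties by index, and execute the first applicable case.

1. If $h<32\eta$, call Step$(a)$.
2. If $L=\emptyset$, set $h\leftarrow3h/4$.
3. If $\Phi(\underline v,p)\ge b+h/4$, set $(b,h)\leftarrow(b+h/4,\ 3h/4)$.
4. Otherwise let $r=\max_{k\in L}r_k$, $W=\{k\in L:r_k=r\}$ and $S=\{k:\bar v_k>z-2r-\eta\}$. Test whether
$$\begin{cases}p\sum_{j\in W}(\bar l_a-\bar l_j)>192Hr&\text{if }r>h/32,\\ \sum_{k\in S,\ d_k>0}(\bar l_a-\bar l_k)/d_k>1&\text{if }r\le h/32.\end{cases}$$
If the test passes, call Step$(a)$. If it fails, sweep: call Step$(j)$ once for each $j\in W$.

Fix a table $X$ of the first $T$ samples of every arm. It determines an infinite *schedule* of steps, which the policy follows until it commits. Along the schedule, $g$ converges to a probability vector $g^\infty$.

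**Lemma 2.** $\mathbb E[N_{i,n}\mid X]=ng_i^\infty$.

*Proof.* At most $n/2$ samples are recorded, so $n''\ge n/2$ and $(1-\gamma)n'\le n'-1\le n''$. The commitment probabilities are therefore valid.

Let $n_k$ be the number of rounds left after $k$ scheduled steps. The probability of not committing in these steps telescopes to $(1-\gamma)^kn/n_k$. Hence the expected number of unplayed rounds after them is $n(1-\gamma)^k$. Step $k$ thus plays its arm $n\gamma(1-\gamma)^{k-1}$ times in expectation, which is $n$ times its increment to $g$. ∎

### 3.3 Regret Bound

Our main result is proved in Appendix A. We have not optimized its constant.

**Theorem 1.** *There is a universal constant $C$ such that, for every $\delta\in[0,1]^K$, every model and every compatible $\mu$, UA-RC satisfies*
$$R_n\le nV(\hat\mu)+C\sqrt{Hn}\,\ln n .$$
*Moreover, let $G_j=\max_i(\hat\mu_i-\delta_i)-(\hat\mu_j+\delta_j)$. Every arm with $G_j\ge8\sqrt{H/n}\,\ln n$ satisfies*
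$$\mathbb EN_{j,n}\le C\ln n/G_j^2 .$$

By Lemma 1, the linear coefficient is optimal for each individual model. If one interval $[l_i,u_i]$ lies strictly above all the others, the second statement gives $R_n\le C\sum_{j\ne i^*}\Delta_j\ln n/G_j^2$ for large $n$. Apart from touching intervals, these are all the models on which sublinear regret can be guaranteed.

**Comparison with UA-UCB.** Theorem 1 is finite on every instance and needs no smallness condition on $\delta$. For an example, take two arms with common error $e$ and model gap $\varepsilon\in(0,2e)$. A policy that concentrates on the model's best arm, as UA-UCB is designed to do, has worst-case regret $(2e-\varepsilon)n-o(n)$. Here $V=e-\varepsilon^2/(4e)$, so for small $\varepsilon$ UA-RC nearly halves the leading term.

The improvement does not hold for each $\mu$ separately. If $V>0$ but the model happens to be right, (1) is logarithmic while UA-RC may pay linearly for hedging. In the example, every policy with the optimal coefficient must pay in this way. An agent that prefers to trust the model can run UA-RC with input $\delta=0$. Then $G_j=\hat\Delta_j$, and the pull bound recovers the logarithmic form of (1) for large $n$, however large the actual errors are.

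## 4 Lower Bounds

Call $R_n-nV(\hat\mu)$ the *excess regret*. In this section an *instance* is a Bernoulli model together with real means in $[0,1]$ satisfying $|\mu_i-\hat\mu_i|=\delta_i$. Policies may depend on $n$ and $\delta$, and $c_0>0$ is universal. The proofs are in Appendix B.

**Theorem 2.** *Let $K\ge3$, $\delta\in[0,1/8]^K$ and $\alpha\in(0,1]$. For $n\ge n_0(\delta,\alpha)$, every policy has an instance with*
$$R_n\ge nV(\hat\mu)+c_0\sqrt{n\max\{K,\alpha H_\alpha\}} .$$

If distinct positive errors differ by a factor of at least $1+\alpha$, then $H_\alpha=H$. For constant $\alpha$, Theorems 1 and 2 then match up to $O(\ln n)$. They also match in the second row below, where $H_{1/2}$ has the same order as $H$.

| Errors ($0<e\le1/16$) | $H$ | Optimal excess for large $n$, up to $\ln n$ |
|---|---|---|
| Each equal to $0$ or $e$ | $K$ | $K^{1/2}\sqrt n$ |
| Evenly spaced in $[e,2e]$ | $\Theta(K^{3/2})$ | $K^{3/4}\sqrt n$ |
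| Half equal to $e$, half to $2e$ | $\Theta(K^2)$ | $K\sqrt n$ |

In general $H\le H_\alpha+\alpha K^2$. Taking $\alpha=\min\{1,H/(2K^2)\}$ gives $\max\{K,\alpha H_\alpha\}\ge H/(2\sqrt K)$. So the two bounds on the excess never differ by more than a factor $O(K^{1/4}\ln n)$.

The next result shows that a square-root bound must depend on $\delta$, and must rely on expected frequencies.

**Theorem 3.** *Let $K\ge3$.*

*(a) For every $n\ge K$ there is $\delta\in(0,1/8]^K$ for which every policy has excess regret at least $c_0K^{1/3}n^{2/3}$ on some instance.*

*(b) For every $\delta\in(0,1/8]^K$ there is $c(\delta)>0$ such that, for large $n$, every policy has a Bernoulli model with*
$$n\,\mathbb E\,\rho_{\hat\mu}(N_{\cdot,n}/n)\ge nV(\hat\mu)+c(\delta)n^{2/3}.$$

## 5 Related Work

The setting and bound (1) are due to Kohankhaki et al. (2024). Dam et al. (2025) prove convergence rates for a distributionally robust MCTS. Their objective is worst-case value, which in the example of Section 3.3 selects the model's best arm and so does not attain $V$.

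Lattimore, Szepesvári and Weisz (2020) bound regret under misspecification, and Lykouris, Mirrokni and Paes Leme (2018) under a corruption budget. These bounds do not identify the optimal linear coefficient for a given model. Gaucher, Carpentier and Giraud (2022) study linear bandits with a bias that can be estimated from the feedback. Agrawal and Devanur (2014) optimize a concave function of average observed outcomes. Our objective also involves the means of unplayed arms.

For known intervals, the minimax regret mixture is studied by Manski (2007), Stoye (2007), and Mastin, Jaillet and Chin (2015). Lemma 1 restates their calculation. Montiel Olea, Qiu and Stoye (2026) treat partially identified decisions from a given sample. We know of no earlier bound on the excess regret when each adaptive sample is itself charged.

Random commitment draws on Bernoulli factories (Keane and O'Brien 1994; Nacu and Peres 2005) and randomized multilevel estimation (Rhee and Glynn 2015). The sweeps use successive elimination (Even-Dar, Mannor and Mansour 2006), and the bracket resembles the search of Agarwal et al. (2011). Our lower bound exploits the bias of estimators at a kink, a phenomenon studied by Hirano and Porter (2012).

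## 6 Conclusion and Future Work

UA-RC attains the optimal linear regret rate on every corrupted bandit, at an additional cost of $O(\sqrt{Hn}\ln n)$. Open questions include removing the logarithm, closing the remaining factor of at most $K^{1/4}$ when errors are close but unequal, and finding the optimal excess for two arms. Our analysis assumes a known horizon and known error bounds, and covers only the bandit case. Extending it to learned errors and to search trees is left to future work.

## Appendix A: Proof of the UA-RC Regret Bound

If $T<2$, then $n<4H\ln n$. The regret bound follows from $R_n\le3n$, and no arm meets the condition on $G_j$. We therefore assume $T\ge2$.

Let $\mathcal G$ be the event that $|\hat x_{i,s}-\hat\mu_i|\le\sqrt{\ln n/s}$ for all $i$ and all $s\le T$. By Hoeffding's inequality, $\mathbb P(\mathcal G^c)\le2KT/n^2\le1/n$.

Fix a table in $\mathcal G$ and follow its schedule. Throughout this appendix, $l$ and $u$ refer to the means $m_i=\hat x_{i,T}$. The intervals $I_i$ are nested and contain $m_i$. Put
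$$l_*=\max_kl_k,\qquad v_k=u_k-d_kg_k,\qquad\phi=\Phi(v,p),\qquad F(g)=\min_{w\ge g}\rho_m(w),$$
where $w$ ranges over probability vectors. Thus $F(0)=V(m)$.

Since $\phi=\min_{w\ge g}\max_k(u_k-d_kw_k)$, it is nondecreasing along the schedule and at least $l_*$. Each $v_k$ is nonincreasing. Consequently
$$b\le\phi\le\max_kv_k\le b+h\tag{2}$$
holds initially and is preserved by steps. Cases 2 and 3 also preserve it, because $\underline v\le v\le\bar v$.

### A.1 Marginal Costs

At a state $g$, choose a saddle point $(x,q)$ of
$$\sum_kq_k(v_k-d_kx_k)-\langle x,l\rangle .$$
Here the minimizer $x\ge0$ has total mass $p$, and the maximizer $q$ is a probability vector. Then $F(g)=\rho_m(g+x)$. Define
$$\lambda=\max_k(v_k-d_kx_k),\qquad\theta=\max_k(l_k+d_kq_k)\ge l_*,\qquad c_k=\theta-l_k-d_kq_k\ge0 .$$
By optimality, $q_k>0$ implies $v_k-d_kx_k=\lambda$, and $x_k>0$ implies $c_k=0$.

Every probability vector $w$ satisfies $\rho_m(w)\ge\langle q,u\rangle-\theta+\langle w,c\rangle$, with equality at $w=g+x$. Hence, for $g^0\le g$,
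$$F(g)-F(g^0)\le\langle g-g^0,c\rangle .\tag{3}$$

The next two lemmas relate these costs to $H$. We write $d_B=\min_{k\in B}d_k$.

**Lemma 3.** *Suppose $\theta>l_*$.*

*(a) If $v_k>\phi$, then $c_k=0$.*

*(b) If $\max_kv_k\le\phi+R$, and $v_j\ge\phi-R$ for all $j$ in a set $W$, then $p\sum_{j\in W}(\theta-l_j)\le3HR$.*

*Proof.* Let $B=\{k:x_k>0\}$, which is nonempty. For $k\in B$ we have $d_kq_k=\theta-l_k>0$, so $d_k>0$ and $v_k-d_kx_k=\lambda$. Thus $B=\{k:v_k>\lambda\}$. Any nonnegative vector of mass $p$ is at most $x$ in some coordinate of $B$, so $\phi=\lambda$. This proves (a).

Let $y=\lambda-\theta$ and $D=\sum_B1/d_k$. For $k\in B$,
$$(d_k-y)/d_k=g_k+x_k+q_k .$$
These numbers are nonnegative and sum to at most 2. Therefore $y\le d_B$, the set $B$ is a cluster, and $(d_B-y)D\le2$.

Also $p=\sum_B(v_k-\lambda)/d_k\le RD\le R|B|/d_B$, and for $j\in W$,
$$\theta-l_j=(\lambda-u_j)+d_j-y\le R+(d_B-y)+(d_j-d_B)_+ .$$
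Using also $p\le1$, we obtain $p(\theta-l_j)\le3R+R|B|(d_j/d_B-1)_+$. Summing over $W$ proves (b). ∎

**Lemma 4.** *Let $S$ be a nonempty set of arms with $d_k>0$, and let $D=\sum_S1/d_k$. Suppose the numbers $R\ge0$, $y$ and $c_k$ satisfy $0\le c_k\le d_k-y$ on $S$, and*
$$\sum_S\frac{d_k-y}{d_k}\le2+RD,\qquad\sum_S\frac{c_k}{d_k}\le RD .$$
*Then $\sum_Sc_k\le4HR$.*

*Proof.* Order $S$ by increasing $d_k$, and let $B$ be its longest initial segment that is a cluster. If $D\le4|B|/d_B$, then
$$\sum_Sc_k\le RD\max_Sd_k\le4R|B|\max_Sd_k/d_B\le4HR .$$

Otherwise $B\ne S$. Let $B'$ be $B$ together with the next arm. Then $D':=\sum_{B'}1/d_k\le2|B|/d_B<D/2$. Since $y\le d_B$ and $B'$ is not a cluster, $\sum_{B'}(d_k-y)/d_k>2$.

The corresponding sum over $S\setminus B'$ is therefore below $RD$, while $\sum_{S\setminus B'}1/d_k>D/2$. So $d_k-y<2R$ for some arm of $S\setminus B'$, and by the ordering for every arm of $B'$. This gives $2<2RD'$, and hence $d_B<2R|B|$. For every $k\in S$ we conclude that
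$$c_k\le(d_B-y)+(d_k-d_B)\le2R+2R|B|(d_k/d_B-1).$$
The sum of these bounds is at most $2HR$. ∎

### A.2 The Cost of One Iteration

**Lemma 5.** *In case 4 of Algorithm 2, a leader step increases $F$ by at most $\gamma r_a$, and a sweep increases it by at most $193\gamma Hr$.*

*Proof.* The definitions of $L$ and $W$ give
$$r_k\le\max\{r,z-\bar v_k\}\ \text{ for all }k,\qquad v_j>z-2r\ \text{ for }j\in W.\tag{4}$$
For every feasible $x$, the maximum in the definition of $\Phi(v,p)$ is attained at an arm with $v_k\ge\phi$. By (4), such an arm has $r_k\le\max\{r,z-\phi\}$. Since case 3 does not apply,
$$\phi-\max\{r,z-\phi\}\le\Phi(\underline v,p)<z-h/2 .$$
It follows that
$$z-\phi>\min\{h/4,\ h/2-r\}.\tag{5}$$

Let primes denote values after the iteration. It makes at most one step per arm, so
$$v_k-\eta\le v_k'\le v_k,\qquad p'\ge(1-K\gamma)p\ge p/2,\qquad\phi'\le\phi+\eta .$$
For the last inequality, multiply a minimizer for $\Phi(v,p)$ by $p'/p$. Note also that every positive value of $r_k$ is at least $6\sqrt{2K/n}>\eta$.

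Take $x,q,\lambda,\theta,c$ at the state *after* the iteration. All confidence bounds keep their earlier values. By (3), it suffices to prove the following.

- If the test passes, then $\theta\le\bar l_a$. This gives $c_a\le\bar l_a-l_a\le r_a$.
- If the test fails, then $p\sum_Wc_j\le193Hr$.

We use $l_*\le\bar l_a$ throughout.

*Suppose first that $r>h/32$.* By (2) and (4), $\max v'-\phi'\le32r$, and $\phi'-v_j'\le h/4+2r+\eta\le11r$ on $W$. If $\theta>l_*$, Lemma 3(b) with $R=32r$ gives
$$p\sum_W(\theta-l_j)\le192Hr.\tag{6}$$
If $\theta>\bar l_a$, then (6) holds and $\theta-l_j\ge\bar l_a-\bar l_j$, so the test cannot have passed.

Now let the test fail. If $\theta>l_*$, then (6) suffices. If $\theta=l_*$, then $c_j\le\bar l_a-\bar l_j+r$ on $W$, so $p\sum_Wc_j\le192Hr+Kr$.

*Suppose next that $r\le h/32$.* We have $W\subseteq S$. By (4), $r_k\le2r+\eta$ on $S$. Since positive widths exceed $\eta$, this implies $r_k\le3r$, also when $r=0$.

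Put $z_0=z-5r-2\eta$. As $5r+3\eta\le h/4$, (5) gives
$$v_k'>z_0>\phi'\qquad(k\in S).\tag{7}$$
In particular $d_k>0$ on $S$, because $d_k=0$ would force $\phi'\ge v_k'$.

If $\theta>l_*$, Lemma 3(a) gives $c_k=0$ on $S$, so a sweep costs nothing. It also gives $\sum_S(\theta-l_k)/d_k=\sum_Sq_k\le1$. A passed test therefore forces $\theta\le\bar l_a$.

It remains to treat a failed test with $\theta=l_*$ and $c_j>0$ for some $j\in W$. Then $x_j=0$, so $\lambda\ge v_j'>z-2r-\eta$. Every arm with $q_k>0$ has $\bar v_k\ge v_k'\ge\lambda$, so $q$ is supported on $S$. With $D=\sum_S1/d_k$, the failed test yields
$$\sum_S\frac{l_*-l_k}{d_k}\le1+3rD,\qquad\text{hence}\qquad\sum_S\frac{c_k}{d_k}\le3rD .$$

Set $y=z_0-l_*$. On $S$ we have $d_k-y=(u_k-z_0)+(l_*-l_k)\ge c_k$. By (7), some probability vector $w$ has $u_k-d_kw_k<z_0$ for all $k$, so $\sum_S(u_k-z_0)/d_k\le1$. Therefore $\sum_S(d_k-y)/d_k\le2+3rD$. Lemma 4 with $R=3r$ gives $\sum_Wc_j\le12Hr$. ∎

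### A.3 Summing the Costs

The possible positive widths sum to
$$\Sigma=\sum_{s=1}^T6\sqrt{\ln n/s}\le12\sqrt{T\ln n}.$$
A step on an arm of positive width records a sample. So the sum of $r_a$ over all leader steps, including those of case 1, is at most $K\Sigma$.

While the bracket is fixed, $L$ can only shrink, and each sweep with $r>0$ strictly decreases $r$. The values of $r$ in these sweeps therefore sum to at most $\Sigma$. Each update multiplies $h$ by $3/4$, so at most $4\ln n$ brackets have $h\ge32\eta$.

If case 1 is never reached, $F(g)$ converges to $\rho_m(g^\infty)$. If it is first reached at state $g$, all later steps are leader steps, and each has $l_a\ge l_*-r_a$. Summing over these steps,
$$\rho_m(g^\infty)\le\max_kv_k-\langle g,l\rangle-pl_*+\gamma\sum r_a\le F(g)+32\eta+\gamma\sum r_a .$$
The second inequality uses (2) and $F(g)\ge\phi-\langle g,l\rangle-pl_*$.

In either situation, Lemma 5 gives
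$$\rho_m(g^\infty)\le V(m)+773\gamma\Sigma H\ln n+32\eta\qquad\text{on }\mathcal G .$$
Lemmas 1 and 2 and convexity give $R_n\le n\,\mathbb E\rho_{\hat\mu}(g^\infty)$. Using the Lipschitz property on $\mathcal G$ and $\rho\le3$ on its complement,
$$R_n\le nV(\hat\mu)+4n\sqrt{\ln n/T}+1546\,\Sigma H\ln n+128K+3 .$$
Since $n/(4H\ln n)\le T\le n/(2H\ln n)$ and $K\le\sqrt{Hn}$, the regret bound follows.

For the pull bound, the hypothesis gives $G_j\ge4\sqrt{\ln n/T}$, so $l_*-u_j\ge G_j/2$ on $\mathcal G$. A leader step on $j$ requires $r_j\ge l_*-l_j\ge G_j/2$. For a sweep containing $j$, (4) and (5) give
$$u_j>z-2r>\phi-3r\ge l_*-3r,$$
so $r_j>G_j/6$. The schedule thus has at most $1296\ln n/G_j^2$ steps on $j$, each adding at most $2/n$ to $g_j$. Lemma 2 now gives $\mathbb EN_{j,n}\le2592\ln n/G_j^2+1$. ∎

## Appendix B: Proofs of the Lower Bounds

We construct models whose optimal mixture has a kink as a function of an unplayed arm's mean. The following lemma bounds the number of samples needed to follow that kink in expectation.

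**Lemma 6.** *Consider three Bernoulli models that differ only in the mean of arm $j$, which is $t$, $t+\varepsilon$ or $t-\varepsilon$, with $t\in[1/4,3/4]$ and $0<\varepsilon\le1/4$. For any policy and any function $Z\in[0,1]$ of its history,*
$$|\mathbb E_+Z+\mathbb E_-Z-2\mathbb E_0Z|\le32\varepsilon^2\,\mathbb E_0N_{j,n}.$$

*Proof.* Let $\Lambda_\pm$ be the likelihood ratios against the central model. Each pull of $j$ multiplies $\Lambda_+\Lambda_-$ by $1-\varepsilon^2/t^2$ or $1-\varepsilon^2/(1-t)^2$. Hence $1-16\varepsilon^2N_{j,n}\le\Lambda_+\Lambda_-\le1$.

The variable $Y=2-\Lambda_+-\Lambda_-$ has mean zero under the central model, so $|\mathbb E_0YZ|\le\mathbb E_0\max\{Y,0\}$. Finally,
$$Y\le2-2\sqrt{\Lambda_+\Lambda_-}\le2(1-\Lambda_+\Lambda_-)\le32\varepsilon^2N_{j,n}.\qquad∎$$

### B.1 The Hard Models

Here all $d_k\le1/4$. Choose $\sigma\in(0,1/4]$ and disjoint nonempty sets $S,P,\{a\}$ of arms with $d_S>0$ and $\sum_S(1-d_S/d_i)\le1/2$. Define
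$$D=\sum_S\frac1{d_i},\qquad\omega=\min\Big\{1,\frac{|S|-1+\sigma}{1+d_aD}\Big\},\qquad y=\frac{|S|-1+\sigma-\omega}D .$$
Then $y\ge d_a\omega$, with equality if $\omega<1$. Also $\sum_S(1-y/d_i)=1-\sigma+\omega\ge3/4$, so $(d_S-y)D\ge1/4$. For $i\in S$, put
$$q_i=\frac{(1-\sigma)(1-y/d_i)}{1-\sigma+\omega},\qquad w_i^\circ=\frac{\omega(1-y/d_i)}{1-\sigma+\omega}.$$
These numbers are positive and sum to $1-\sigma$ and $\omega$ respectively. Moreover $d_iq_i\ge\frac37(d_S-y)\ge1/(10D)$.

We require
$$d_j-y\ge3\sigma d_j>0\qquad(j\in P),\tag{8}$$
and put $M=D\sum_P(d_j-y)$. Fix $0<\varepsilon\le\varepsilon_0:=\min\{\min_Sd_iw_i^\circ,\ \sigma\min_Pd_j\}$.

Measure all means relative to $1/2$, which leaves $\rho$ unchanged. The *base model* has upper endpoints
$$u_i=d_iw_i^\circ\ \ (i\in S),\qquad u_a=d_a-y,\qquad u_j=0\ \ (j\in P),\qquad u_k=-y\ \text{ otherwise}.$$
The other models change one $u_j$, $j\in P$, to $\tau=\pm\varepsilon$. In the base model set $\tau=0$. Before the shift, all intervals $[l_k,u_k]$ lie in $[0,1]$, and the base means on $P$ lie in $[3/8,1/2]$.

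**Lemma 7.** *In each of these models, every probability vector $w$ satisfies*
$$\Big|\sum_Sw_i-\omega+\tau_+D\Big|\le\frac{3D}\sigma\big(\rho(w)-V\big).\tag{9}$$
*In the base model it also satisfies*
$$\sum_P(d_j-y)w_j\le\rho(w)-V.\tag{10}$$

*Proof.* Let $\lambda=\max_k(u_k-d_kw_k)$ and $s_i=\lambda-u_i+d_iw_i\ge0$. We first show $\lambda\ge0$. Otherwise $w_i>w_i^\circ$ on $S$, so $1-w_a>\omega$. Then $\omega<1$ and $u_a-d_aw_a\ge d_a\omega-y=0$, a contradiction.

The quantity $-y-l_k$ equals $d_kq_k$ on $S$, zero at $a$, $d_k-y-u_k$ on $P$, and $d_k$ elsewhere. With $A=y+\sum_Sq_iu_i$, it follows that
$$\rho(w)\ge A+\sigma\lambda+\sum_Sq_is_i+\sum_P(d_k-y-u_k)w_k,$$
with equality if $w$ is supported on $S\cup P\cup\{a\}$.

The vector with entries $w_i^\circ-\tau_+/d_i$ on $S$ and its remaining mass on $a$ has $\lambda=\tau_+$ and $s_i=0$ on $S$. Thus $V\le A+\sigma\tau_+$, and for every $w$,
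$$\rho(w)-V\ge\sigma(\lambda-\tau_+)+\sum_Sq_is_i+\sum_P(d_k-y-u_k)w_k .$$
This proves (10).

For the changed arm $j$, we have $d_j-y-\tau\ge2\sigma d_j$ and $d_jw_j\ge(\tau_+-\lambda)_+$. So in every model $\rho(w)-V\ge\sigma|\lambda-\tau_+|+\sum_Sq_is_i$. Now (9) follows from the identity $\sum_Sw_i=\omega-\lambda D+\sum_Ss_i/d_i$, together with $1/d_i\le10Dq_i$ and $10\le3/\sigma$. ∎

Fix a policy, and let $n\xi$ be its largest excess regret over these models, with real means chosen by Lemma 1. Put $Z=\sum_SN_{i,n}/n$.

Suppose $\xi\le\sigma\varepsilon/24$. Applying (9) to the expected frequencies gives $|\mathbb EZ-\omega+\tau_+D|\le\varepsilon D/8$ in each model. For every $j\in P$, the second difference in Lemma 6 then has magnitude at least $\varepsilon D/2$. Hence $\mathbb E_0N_{j,n}\ge D/(64\varepsilon)$, and (10) gives $n\xi\ge M/(64\varepsilon)$. In all cases, therefore,
$$n\xi\ge\min\Big\{\frac{n\sigma\varepsilon}{24},\ \frac M{64\varepsilon}\Big\}.\tag{11}$$

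### B.2 Proof of Theorem 2

For large $n$ we may take $\varepsilon=\sqrt{M/(\sigma n)}$ in (11), which gives $n\xi\ge\sqrt{\sigma Mn}/64$. Once $S$ is chosen, we always let $a$ be an arm outside $S$ with smallest error.

*The term $K$.* Suppose more than half of the errors are positive. Let $S$ consist of one arm with smallest positive error, let $P$ contain all arms outside $S\cup\{a\}$ with positive error, and take $\sigma=1/4$. Then $|P|\ge K/4$ and $y\le d_S/4$. So (8) holds and $M\ge3K/16$.

Otherwise $k\ge\max\{2,K/2\}$ arms have no error. We use the lower bound of Auer et al. (2002, Theorem 5.1 and its proof): for $n\ge k\ge2$, every policy has expected regret at least a universal constant times $\sqrt{kn}$ on some $k$-armed Bernoulli bandit with all means at least $1/2$. Place that bandit on the exact arms, and give the other arms model mean $1/4$. Then $V=0$. The extra arms cannot help, since their feedback can be simulated while a better arm is played.

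*The term $\alpha H_\alpha$.* By the previous part we may assume $H_\alpha>4K$. Let $B$ attain the maximum in $H_\alpha$, and let $S$ consist of its $\lceil|B|/4\rceil$ arms with smallest errors.

The terms $1-d_B/d_i$ increase from zero, and $|S|-1\le(|B|-1)/4$. Hence $\sum_S(1-d_B/d_i)\le1/2$. It follows that $d_i\le2d_B$ on $S$, that $\sum_S(d_i/d_B-1)\le1$, and that $D\ge|B|/(8d_B)$.

Let $P=\{j\notin S\cup\{a\}:d_j\ge(1+\alpha)d_B\}$. At least two arms lie outside $S$, and $a$ has the smallest error among them. Therefore
$$|B|\sum_P(d_j/d_B-1)\ge(H_\alpha-2K)/2\ge H_\alpha/4 .$$
Since $y\le d_B$, condition (8) holds with $\sigma=\alpha/6$, and $M\ge H_\alpha/32$. ∎

### B.3 Proof of Theorem 3

(a) Take $d_1=d_2=\frac14(K/n)^{1/3}$ and all other $d_j=1/4$. Let $S=\{1\}$, $a=2$, $P=\{3,\dots,K\}$ and $\sigma=1/4$. Then $\omega=1/8$ and $y=\varepsilon_0=d_1/8$. Condition (8) holds, and $M\ge K/(16d_1)$. With $\varepsilon=\varepsilon_0$, both terms in (11) are at least a universal constant times $K^{1/3}n^{2/3}$.

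(b) Use the first construction of B.2 with $\varepsilon=n^{-1/3}$, and fix $j\in P$. Now let $\xi$ be the largest value of $\mathbb E\rho(N_{\cdot,n}/n)-V$ over the models. If $\xi>\sigma\varepsilon/24$, the claim holds.

Otherwise, apply (9) to the realized frequencies. By Markov's inequality, the event $\{Z<\omega-\varepsilon D/2\}$ has probability at most $1/4$ in the base model, and at least $3/4$ when $u_j=\varepsilon$. By Pinsker's inequality, the Kullback–Leibler divergence between the two history laws is at least $1/2$. By the chain rule, it is at most $5\varepsilon^2\mathbb E_0N_{j,n}$. Inequality (10) now gives
$$n\xi\ge\frac{d_j-y}{10\varepsilon^2}=\frac{d_j-y}{10}\,n^{2/3}.\qquad∎$$
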